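\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\hth}{\hat\theta}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{No Manifold, Same Implicit Bias:\\ SGD Penalizes Sharpness in Every Smooth Language Model Near Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model keeps changing after its pre-training loss has converged. Liu, Xie, Li and Ma proved that, as the learning rate $\eta$ tends to zero, SGD follows the gradient flow of the trace of the Hessian along the minimizers of the loss, provided that these form a non-degenerate manifold. We remove this hypothesis and make the result non-asymptotic. For every language and every smooth model whose loss starts within $O(\eta)$ of the entropy, SGD stays close, for $\eta^{-2}$ steps, to a gradient flow of the loss plus $\eta/4$ times the trace of the Fisher matrix, perturbed by a vanishing force. No spectral gap, \L{}ojasiewicz inequality or analyticity is needed, and minimizers need not exist. The learning rate only has to be polynomially small in the dimension and the smoothness constants, however rare the contexts or tokens are. The manifold theorem follows as a corollary. When the language forbids some tokens, we derive a new limit for homogeneous networks, in which SGD decreases sharpness under margin constraints. On a synthetic bracket language, we prove that polynomially many SGD steps yield features that transfer from one labeled example.
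\end{abstract}

\section{Introduction}

Language models with equal pre-training loss can differ in downstream performance. \citet{liu} demonstrated this in the \emph{saturation regime}, where the loss is close to the entropy of the language, and attributed it to an implicit bias toward flat models. Their Theorem~4.3 assumes that the minimizers of the population loss $L$ form a manifold $\Gamma$ on which $\nabla^2L$ has rank equal to the codimension. It states that, as $\eta\to0$, the iterate at step $t/\eta^2$ of SGD started on $\Gamma$ converges to the solution of
\begin{equation}\label{eq:old}
\dot\omega=-\tfrac14\nabla_\Gamma\Tr[\nabla^2L(\omega)],
\end{equation}
where $\nabla_\Gamma$ is the gradient along $\Gamma$. Three ordinary features of language modeling fall outside this description.
\begin{itemize}[leftmargin=*]
\item A grammar forbids some tokens in some contexts. A softmax model with finite weights then never attains the entropy, and there is no $\Gamma$ to move along.
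\item There are exponentially many contexts, and most are far rarer than $\eta$. The limit $\eta\to0$ turns each into a hard constraint, although SGD hardly feels it.
\item In an overparameterized network, the rank of the Hessian can vary among the minimizers.
\end{itemize}

In Section~\ref{sec:main} we prove one theorem that covers all three. Let $D$ be the excess of the loss over the entropy, and let $R$ be the trace of the Fisher matrix, which equals $\Tr[\nabla^2L]$ at saturation. On the time scale $t=k\eta^2$, SGD stays within $\eta^{2/5}$ of a solution of
\[
\dot\theta=-\nabla\big(\eta^{-1}D+\tfrac14R\big)(\theta)+e(t),\qquad \int\norm{e(t)}^2\,dt\le\eta^{1/21}.
\]
We assume only that $D(\theta_0)$ is of order $\eta$ and that the log-probabilities have three bounded derivatives in the region that SGD visits. Questions about the implicit bias thus reduce to deterministic questions about a gradient flow. A short stability argument recovers~\eqref{eq:old}, uniformly in time and with a rate.

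The remaining sections treat cases where $\Gamma$ is empty. Section~\ref{sec:margin} identifies what replaces~\eqref{eq:old} for homogeneous networks when some tokens are forbidden. Section~\ref{sec:dyck} follows SGD all the way to a downstream guarantee on a bracket language, in time polynomial in the sentence length.

\section{Related Work}

\paragraph{Implicit bias along a manifold.} \citet{blanc} identified the drift toward flat minima under label noise. \citet{li}, building on \citet{katz}, derived its limit over $\eta^{-2}$ steps. \citet{liu} noticed that the Bartlett identity makes this result applicable to ordinary mini-batch noise in language modeling. Later work gives weak approximation rates~\citep{gu}, other noise models~\citep{shalova} and adaptive optimizers~\citep{adam1,adam2}. These limit theorems all assume a non-degenerate manifold. Where that assumption holds with good constants, we do not claim better rates. \citet{larsson} studies singular zero sets of analytic potentials for Langevin dynamics, whose noise is isotropic.

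\paragraph{Regularized losses.} Backward error analysis gives modified losses for SGD over short horizons~\citep{smith}. The closest work to ours is that of \citet{damian}, which also avoids a manifold. Suppose the excess loss at a reference point is $O(\eta^{1+a})$ with $a>0$. They couple label noise SGD to regularized gradient descent for $\tilde O(\eta^{-3/2})$ steps, with error $\tilde O(\eta^{(1+a)/2})$. A \L{}ojasiewicz inequality $D\le\mathrm{const}\cdot\norm{\nabla D}^{1+a}$ lets them repeat the coupling and show that some iterate is near an approximate stationary point.

In one round of their coupling the regularizer moves the iterate by $\tilde O(\eta^{1/2})$, so the bound does not resolve its effect when $a=0$. This is the case we treat. It is where the loss and the regularizer have the same size, and with forbidden tokens the \L{}ojasiewicz inequality can fail for every $a>0$. From \citet{blanc} and \citet{damian} we take the idea of subtracting an Ornstein--Uhlenbeck process, and from the latter the observation that small Hessian eigenvalues contribute little drift. They also allow a large learning rate with a large batch, which we do not.

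\paragraph{Minimizers at infinity.} On separable data, gradient descent favors large margins~\citep{soudry,lyu}. \citet{thram} pointed out that forbidden tokens push the minimizers of language modeling to infinity. He introduced the constraint set used in Section~\ref{sec:margin}, and showed that gradient descent on a linear model selects its point of least norm. Our result concerns the effect of sampling noise on that set for nonlinear models.

\section{Implicit Bias Needs No Manifold of Minimizers}\label{sec:main}

\subsection{Formulations}

\paragraph{Language modeling.} A context $x$, such as a masked sentence or a prefix, is drawn from an arbitrary distribution. A token $v$ from a finite vocabulary is then drawn from $p_*(\cdot\mid x)$, which may have zeros. The model assigns probabilities $p_\theta(v\mid x)>0$, where $\theta\in\Real^d$. Its loss $L(\theta)=\Exp[-\log p_\theta(v\mid x)]$ exceeds the entropy by
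\[
D(\theta)=\Exp_x\,\mathrm{KL}\big(p_*(\cdot\mid x)\,\|\,p_\theta(\cdot\mid x)\big).
\]
SGD draws a fresh pair $(x_k,v_k)$ and sets $\theta_{k+1}=\theta_k+\eta\nabla\log p_{\theta_k}(v_k\mid x_k)$.

\paragraph{Sharpness.} Write $s=\nabla\log p_\theta(v\mid x)$, and let $\Exp_\theta$ denote expectation over $x$ and $v\sim p_\theta(\cdot\mid x)$. Define
\[
G(\theta)=\Exp_\theta[ss^\top],\qquad R=\Tr[G],\qquad F_\eta=\eta^{-1}D+\tfrac14R .
\]
Wherever $D=0$, the Bartlett identity gives $G=\nabla^2L$.

\begin{assumption}\label{as:smooth}
The set $\Omega\subseteq\Real^d$ is closed. Within distance $1$ of $\Omega$, each function $\theta\mapsto\log p_\theta(v\mid x)$ is $\mathcal C^3$, and its derivatives of orders one, two and three have operator norm at most $B$.
\end{assumption}

For a softmax network built from smooth operations, with finitely many contexts, this holds on every compact $\Omega$ for some $B$.

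\subsection{Results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K>0$ and $\delta\in(0,1)$, and let Assumption~\ref{as:smooth} hold with $B\ge\max\{10,d,K,\log\frac1{\eta\delta}\}$. Suppose that
\[
\theta_0\in\Omega,\qquad D(\theta_0)\le B\eta,\qquad \eta\le B^{-C}.
\]
Let $N$ be the smaller of $\lfloor K/\eta^2\rfloor$ and the first step at which SGD is outside $\Omega$. With probability at least $1-\delta$, there is a Lipschitz curve $\hth:[0,N\eta^2]\to\Real^d$ with $\hth(0)=\theta_0$ such that
\[
\frac{d\hth}{dt}=-\nabla F_\eta(\hth)+e,\qquad
\int_0^{N\eta^2}\norm{e}^2\,dt\le\eta^{1/21},\qquad
\sup_t\norm{\hth(t)-\theta_{\lfloor t/\eta^2\rfloor}}\le\eta^{2/5}.
\]
\end{theorem}

The vocabulary size, the number of contexts and their probabilities do not enter the bounds. Since $B$ may be as large as $\eta^{-1/C}$, the dimension, the horizon and $D(\theta_0)/\eta$ may all grow polynomially in $1/\eta$. The curve depends on the realized samples. Whether it stays near the unforced flow is a deterministic question of stability.

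Expanding $\norm e^2$ gives the energy identity
\begin{equation}\label{eq:energy}
F_\eta(\hth(t))+\frac12\int_0^t\Big(\Big\|\frac{d\hth}{dt}\Big\|^2+\norm{\nabla F_\eta(\hth)}^2\Big)=F_\eta(\theta_0)+\frac12\int_0^t\norm e^2 .
\end{equation}
So $F_\eta$ decreases along $\hth$ up to an error $\eta^{1/21}$, and the average of $\norm{\nabla F_\eta(\hth)}^2$ over $[0,t]$ is at most $(2F_\eta(\theta_0)+1)/t$. Under the manifold hypothesis we recover the theorem of \citet{liu}.

\begin{corollary}\label{cor:manifold}
Fix a model with finitely many contexts and $\mathcal C^3$ log-probabilities. Suppose $\Gamma=\{D=0\}$ is a $\mathcal C^2$ submanifold on which the rank of $\nabla^2L$ equals the codimension. Let $\omega$ solve~\eqref{eq:old} on $[0,K]$ with $\omega(0)=\theta_0\in\Gamma$. For all small $\eta$, with probability at least $1-\eta$,
\[
\max_{k\le K/\eta^2}\norm{\theta_k-\omega(k\eta^2)}\le\eta^{1/50}.
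\]
\end{corollary}

\paragraph{Rare contexts.} The flow~\eqref{eq:old} itself cannot describe SGD uniformly over languages. Take two contexts with frequencies $1-\eta^2$ and $\eta^2$, each followed by a fair coin. Let $\theta=(a,b)$, and let the two log-odds be $ab$ and $b-1$. Then $\Gamma=\{(0,1)\}$ is non-degenerate, and~\eqref{eq:old} predicts no motion from this point.

Now apply Theorem~\ref{thm:main} on the ball of radius $2$. By~\eqref{eq:energy}, $ab\to0$ uniformly along $\hth$. With $\sigma$ the logistic function, $R=\sigma'(ab)(a^2+b^2)$ up to $O(\eta^2)$ in $\mathcal C^1$. The gradient of $z=b^2-a^2$ is orthogonal to that of $ab$, so $\dot z=-\sigma'(ab)z+O(\eta+\norm e)$. Hence $\theta_{\lfloor t/\eta^2\rfloor}\to(0,e^{-t/8})$ in probability. SGD gives up the rare context in exchange for flatness.

\paragraph{Main intuitions.} The proof is in Appendix~\ref{app:main}. We first subtract from SGD a damped Ornstein--Uhlenbeck process of size $\sqrt\eta$. At excess loss $\eta$ the Hessian can have eigenvalues of order $-\sqrt\eta$, so the remaining path still feels a random force as large as $\nabla R$. Averaging in time removes this force wherever the path moves slowly. The path can also move fast, for example when it leaves a saddle. The energy bound makes such episodes rare, and we shrink the averaging window to zero around them. The error left by averaging is not small, but it has the form $G^{1/2}w$, and a tiny displacement of the curve absorbs it.

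For batch size $n$ the noise covariance is divided by $n$. The same proof, with $I/(2n)$ in place of $I/2$, gives Theorem~\ref{thm:main} with $R/n$ in place of $R$.

\section{Forbidden Tokens Turn the Manifold into Margin Constraints}\label{sec:margin}

\paragraph{Setting.} There are finitely many contexts, each with positive probability. Call $(x,v)$ \emph{forbidden} if $p_*(v\mid x)=0$ and \emph{allowed} otherwise, and suppose that some pair is forbidden. The model is a softmax of logits $g_\theta(x,v)$ that are $\mathcal C^3$ away from the origin and positively homogeneous of degree $q\ge2$.

Fix an allowed token $v_x$ for each $x$. For $i=(x,v)$ with $v\ne v_x$, define the margin $\gamma_i(\theta)=g_\theta(x,v_x)-g_\theta(x,v)$. Following \citet{thram}, let
\[
\mathcal M=\{w:\ \gamma_i(w)=0\text{ for allowed }i,\ \ \gamma_i(w)\ge1\text{ for forbidden }i\}.
\]
We measure sharpness on $\mathcal M$ by $R_*(w)=\Exp_x\Tr\big[\mathrm{Cov}_{v\sim p_*(\cdot\mid x)}(\nabla g_w(x,v))\big]$.

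\paragraph{The limiting flow.} A vector $\lambda$ is \emph{admissible} at $w\in\mathcal M$ if $\lambda_i\ge0$ and $\lambda_i(\gamma_i(w)-1)=0$ for every forbidden $i$. The projected gradient flow of $R_*/4$ on $\mathcal M$ is
\begin{equation}\label{eq:margin}
\dot\omega=-\tfrac14\nabla R_*(\omega)+\sum_i\lambda_i\nabla\gamma_i(\omega),\qquad \omega\in\mathcal M,\quad \lambda\text{ admissible at }\omega .
\end{equation}

\begin{theorem}\label{thm:margin}
Let $\omega$ be an absolutely continuous solution of~\eqref{eq:margin} on $[0,K]$. Assume the Mangasarian--Fromovitz condition along it: at each $\omega(t)$, $\sum_i\lambda_i\nabla\gamma_i\ne0$ for every nonzero admissible $\lambda$. Put $\Lambda=\log(1/\eta)$. If the initial points satisfy $\Lambda^{-1/q}\theta_0\to\omega(0)$ and $D(\theta_0)=O(\eta)$ as $\eta\to0$, then
\[
\sup_{t\le K}\big\|\Lambda^{-1/q}\,\theta_{\lfloor t\eta^{-2}\Lambda^{4/q-2}\rfloor}-\omega(t)\big\|\to0\quad\text{in probability.}
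\]
\end{theorem}

Such initial points exist, for instance, when the active constraints have independent gradients at $\omega(0)$. The implicit function theorem then lets us set the allowed margins to the true log-odds while keeping the forbidden margins at least $\Lambda$.

\paragraph{SGD can leave the max-margin solution.} Take two tokens, two equally likely contexts and $\theta=(a,b,c)$. The first context forbids a token and has margin $a^2+4b^2$. The second is followed by a fair coin and has margin $b^2-c^2$. Then $(0,\frac12,\frac12)$ has least norm in $\mathcal M$, while $R_*=(b^2+c^2)/2$.

On the arc $\{a^2+4b^2=1,\ b=c,\ a,b>0\}$ the two constraint gradients are independent. The gradient flow of $R_*/4$ along the arc decreases $b$ and increases $a$. Since $\dot a=2\lambda_1a$, its multiplier is admissible, so it solves~\eqref{eq:margin}. Thus the limit of SGD travels to $(1,0,0)$ from points arbitrarily close to the max-margin solution.

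\section{SGD Provably Finds Transferable Features on a Synthetic Language}\label{sec:dyck}

\citet{liu} study transfer for the exactly flattest model of a bracket language. They use a squared loss whose gradient noise vanishes at the minimum, so their SGD theorem does not apply to it. We consider a variant in which the transfer can be proved for SGD itself. Our architecture is simpler than theirs: attention is fixed to be uniform and there is no ReLU. The mechanism, decay of the weights on irrelevant inputs, was studied in supervised learning by \citet{benev}.

\paragraph{Pre-training distribution.} Draw a sentence of even length $T$ uniformly among those with equally many $\langle$ and $\rangle$. Give each bracket one of two colors, independently and uniformly, and mask a uniform position. The context determines the masked bracket but says nothing about its color. Two of the four tokens are therefore forbidden in every context.

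\paragraph{Model.} We use the encoding of \citet{liu}, ignoring colors. Position $t$ contributes $e_t\in\Real^{2T}$ for $\langle$, $-e_t$ for $\rangle$, and $\pm e_{T+t}$ with a fair random sign for the mask. Let $z$ be the sum. The parameters are $\theta=(V,u_1,u_2)$, and the features are $Vz\in\Real^m$. The model predicts bracket and color independently, with log-odds $u_1^\top Vz$ for $\langle$ and $u_2^\top Vz$ for the first color.

\paragraph{Downstream task.} The input is any unmasked $x\in\{\langle,\rangle\}^T$, and the target $g^*(x)$ is the number of $\rangle$ minus the number of $\langle$. We fit the linear probe of least norm on the features.

A small pre-training loss does not ensure transfer. Let $u_1=e_1$ and $u_2=0$, and let the first feature be $\log(1/\eta)g^*(x)$. Then $D\le\eta$ whatever the other rows of $V$ are. If they form a large multiple of the identity, a probe fitted to one input $z^\circ$ returns roughly a multiple of $\langle z^\circ,z\rangle$. Further training repairs such a model.

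\begin{theorem}\label{thm:dyck}
Let $B_0\ge\max\{10,T,m,\norm{\theta_0},D(\theta_0)/\eta,\log(1/\eta)\}$ and $\eta\le B_0^{-C'}$, where $C'$ is a sufficiently large absolute constant. Run SGD for $\lfloor T\eta^{-2}\log(1/\eta)\rfloor$ steps. With probability at least $1-\eta$, the probe fitted to any single example $x^\circ$ with $g^*(x^\circ)\ne0$ has error at most $\eta^{1/50}$ on all $2^T$ downstream sentences.
\end{theorem}

\section{Conclusion}

Near saturation, the bias of SGD toward flat models follows from smoothness and the structure of the cross-entropy loss alone. The geometry of the minimizers matters only for the deterministic flow that results. We have not optimized the exponents, and the required learning rate is far below practical values. Non-smooth activations, adaptive optimizers and bounds independent of the dimension are not covered.

\appendix

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

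\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
\eps=\sqrt\eta,\qquad \alpha=\eps^{1/20},\qquad \tau_0=\eps^{9/10},\qquad \rho=\eps^{33/40}.
\]
In this subsection and the next, $\lesssim$ and $O(\cdot)$ hide a factor $B^c$ with $c$ absolute. We choose $C$ last, so large that each hidden factor is negligible against each of the finitely many positive powers of $\eps$ that occur.

Write $p=p_\theta(v\mid x)$ and $A=\nabla^2\log p$. Let $\Sigma(\theta)$ be the covariance of $s$ under the true distribution. For a symmetric matrix $X$, define
\begin{align*}
r&=\Exp_x\sum_v|p-p_*|, & Q_1[X]&=\Exp_\theta\big[AXs+\tfrac12(s^\top Xs)s\big],\\
W&=\Exp_x\sum_v(p-p_*)A, & Q_2[X]&=\tfrac12\Exp_\theta\big[\Tr[AX]\,s\big],
\end{align*}
and $Q=Q_1+Q_2$. The first lemma contains everything we use about the loss. Both lemmas of this subsection are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:structure}
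Let $\norm b\le1$, and let the segment from $\theta$ to $\theta+b$ lie within distance $1$ of $\Omega$. Quantities without an argument are evaluated at $\theta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\norm{\nabla D}+\norm W\lesssim r\le\sqrt{2D}$, and
\[
\nabla D(\theta+b)=\nabla D+(G+W)b+Q[bb^\top]+O(\norm b^3+r\norm b^2).
\]
\item We have $Q_1[I/2]=\frac14\nabla R$ and $\norm{Q_1[X]}\lesssim\Tr[XGX]^{1/2}$. For every $\zeta$, $|\langle\zeta,Q_2[X]\rangle|\lesssim\norm X\norm{G^{1/2}\zeta}$.
\item Each of $r,G,W,Q_1,Q_2$ changes by $O(\norm b)$ along the segment. Moreover,
\[
\norm{W(\theta+b)-W}\lesssim\norm{G^{1/2}b}+\norm b^2+r\norm b .
\]
\item We have $\Sigma(\theta+b)=G+O(r+\norm b)$ and $\Sigma(\theta+b)\preceq2G+O(r+\norm b^2)I$.
\item Let $\mu>0$ and $S=(G+\mu I)^{1/2}$. If $f$ is Lipschitz on $[\sqrt\mu,\infty)$, then $\norm{f(S(\theta+b))-f(S)}\lesssim\mathrm{Lip}(f)\norm b$, uniformly in $\mu$.
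\end{enumerate}
\end{lemma}

Every segment to which we apply the lemma lies within $O(\rho)$ of an iterate in $\Omega$. We may assume $N\ge1$.

\paragraph{Step 1: subtracting the fluctuation.} Write $\theta_{k+1}=\theta_k-\eta\nabla D(\theta_k)+\eta n_k$. Given the past, $n_k$ is centered, has covariance $\Sigma(\theta_k)$, and has norm at most $2B$. Let $\kappa=B^{c_0}$, where the absolute constant $c_0\ge1$ is fixed in Lemma~\ref{lem:noise}, and let $\mu=\kappa\eps$. Starting from $u_0=0$, define
\begin{equation}\label{eq:ou}
y_k=\theta_k-\eps u_k,\qquad S_k=(G(y_k)+\mu I)^{1/2},\qquad u_{k+1}=(I-\eta S_k^2)u_k+\eps n_k .
\end{equation}
Let $k_*$ be the first $k$ such that $k=N$, or $D(y_k)>B^3\eta$, or $\norm{u_k}>\kappa$. Put $t_*=k_*\eta^2$.

For $k<k_*$ we have $r(y_k)\lesssim\eps$, and Lemma~\ref{lem:structure}(a) gives
\begin{align*}
\frac{y_{k+1}-y_k}{\eta^2}&=-\eps^{-2}\nabla D(y_k+\eps u_k)+\eps^{-1}S_k^2u_k\\
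&=-\eps^{-2}\nabla D(y_k)+(\kappa I-\eps^{-1}W(y_k))u_k-Q(y_k)[u_ku_k^\top]+O(\eps).
\end{align*}
In particular $\norm{y_{k+1}-y_k}\lesssim\eps^3$. Let $y(t)$ interpolate linearly between the values $y(k\eta^2)=y_k$, and let $u(t)=u_{\lfloor t/\eta^2\rfloor}$. Almost everywhere on $[0,t_*]$ we then have $r(y)\lesssim\eps$ and
\begin{equation}\label{eq:y}
\dot y=-\eps^{-2}\nabla D(y)+h,\qquad h=(\kappa I-\eps^{-1}W(y))u-Q(y)[uu^\top]+O(\eps)=O(1).
\end{equation}
Since $\norm h^2\ge\norm{\dot y}^2+2\eta^{-1}\frac d{dt}D(y)$, for integers $0\le j<l\le k_*$ we get
\begin{equation}\label{eq:kinetic}
\int_{j\eta^2}^{l\eta^2}\norm{\dot y}^2\le2B^3+(l-j)\eta^2\sup\norm h^2 .
\end{equation}
In particular $\int_0^{t_*}\norm{\dot y}^2\lesssim1$.

\begin{lemma}\label{lem:noise}
For a suitable absolute $c_0$, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
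\item $\norm{u_k}\le\kappa$ for all $k\le k_*$.
\item Let $X=uu^\top-I/2$. On every interval in $[0,t_*]$ of duration $\tau_0$ along which $y$ has length at most $2\rho$, the average of $u$ is $O(\alpha)$, and the average of $G(y)X+XG(y)$ is $O(\eps^{1/2})$.
\end{enumerate}
\end{lemma}

The rest of the proof is deterministic and takes place on this event.

\paragraph{Step 2: averaging over a variable window.} Cut $[0,t_*]$ into blocks of duration $\tau_0$, the last possibly shorter. Call a block \emph{bad} if $y$ has length more than $\rho$ on it. By Cauchy--Schwarz, a bad block contributes at least $\rho^2/\tau_0$ to $\int\norm{\dot y}^2$. So there are $O(\tau_0/\rho^2)$ bad blocks. Let $Z$ be the union of $\{0,t_*\}$ and the closed bad blocks, and define
\[
\tau(t)=\min\{\tau_0,\ \alpha\,\mathrm{dist}(t,Z)\},\qquad \Av f(t)=\int_0^1f(t+\xi\tau(t))\,d\xi .
\]
The set $\{\tau<\tau_0\}$ has measure
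\begin{equation}\label{eq:bad}
O\big((\tau_0/\rho^2+1)\,\tau_0/\alpha\big)=O(\alpha^2).
\end{equation}
A window $[t,t+\tau(t)]$ of positive duration avoids $Z$ and is covered by at most two blocks, neither of them bad. Hence $y$ has length at most $2\rho$ on every window.

Put $\bar y=\Av y$ and $m=1+\Av\norm{\dot y}$. For each $\xi\in[0,1]$, the map $t\mapsto t+\xi\tau(t)$ is a Lipschitz bijection of $[0,t_*]$ with derivative in $[1-\alpha,1+\alpha]$. The chain rule, Jensen's inequality and a change of variables give
\begin{equation}\label{eq:avg}
\dot{\bar y}=\Av\dot y+O(\alpha m)\quad\text{a.e.},\qquad \int_0^{t_*}m^2\lesssim1 .
\end{equation}

Fix $t$, and evaluate $G,W,Q_1,Q_2$ at $\bar y(t)$ unless another argument is shown. On the window let $b=y-\bar y(t)$, so that $\norm b\le2\rho$ and $\Av b=0$. Expand $p_{\bar y+b}$ to first order in the norm $\Exp_x\sum_v|\cdot|$ and average. The linear term cancels, so
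\[
r(\bar y)\le\Av[r(y)]+O(\rho^2)\lesssim\eps .
\]
By Lemma~\ref{lem:structure}(a), $\nabla D(y)=\nabla D(\bar y)+Gb+O(\rho^2)$. By~\eqref{eq:y}, $\norm{\nabla D(y)}\lesssim\eps^2(1+\norm{\dot y})$. Taking the inner product with $b$ and averaging,
\[
\Av[b^\top Gb]=\Av\langle b,\nabla D(y)\rangle+O(\rho^3)\lesssim\rho\eps^2m+\rho^3\lesssim\rho^3m .
\]
As $m\ge1$, this yields
\begin{equation}\label{eq:soft}
\Av\norm{G^{1/2}b}\lesssim\rho^{3/2}m .
\end{equation}
Lemma~\ref{lem:structure}(b) gives $\norm{Q_1[bb^\top]}\lesssim\norm b\norm{G^{1/2}b}$. Now average the full expansion in Lemma~\ref{lem:structure}(a). Since $\eps^{-2}\rho^{5/2}=\eps^{1/16}\le\alpha$, we obtain
\begin{equation}\label{eq:avgD}
\eps^{-2}\Av[\nabla D(y)]=\eps^{-2}\nabla D(\bar y)+Q_2\big[\eps^{-2}\Av[bb^\top]\big]+O(\alpha m).
\end{equation}

We next average $h$. Suppose first that $\tau(t)=\tau_0$. By Lemma~\ref{lem:noise}(ii), Lemma~\ref{lem:structure}(c) and~\eqref{eq:soft},
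\[
\big\|\Av[(\kappa I-\eps^{-1}W(y))u]\big\|\lesssim\norm{\Av u}+\eps^{-1}\rho^{3/2}m\lesssim\alpha m .
\]
Let $\bar X=\Av[uu^\top]-I/2$. Lemma~\ref{lem:noise}(ii) and $G(y)=G+O(\rho)$ give $G\bar X+\bar XG=O(\eps^{1/2})$. Therefore
\[
2\Tr[\bar XG\bar X]=\Tr[\bar X(G\bar X+\bar XG)]\lesssim\eps^{1/2},
\]
and $Q_1[\bar X]=O(\eps^{1/4})$. Using $Q(y)=Q+O(\rho)$ and $Q_1[I/2]=\frac14\nabla R$, we conclude that
\begin{equation}\label{eq:avgh}
\Av h=-\tfrac14\nabla R(\bar y)-Q_2\big[\Av[uu^\top]\big]+O(\alpha m).
\end{equation}
If $\tau(t)<\tau_0$, the same formula holds with error $O(1)$, because each of its terms is $O(1)$. Combining \eqref{eq:y}, \eqref{eq:bad}, \eqref{eq:avg}, \eqref{eq:avgD} and \eqref{eq:avgh},
\begin{equation}\label{eq:ybar}
\dot{\bar y}=-\nabla F_\eta(\bar y)-Q_2[Y]+e_1,\qquad \int_0^{t_*}\norm{e_1}^2\lesssim\alpha^2,
\end{equation}
where $Y=\Av[\eps^{-2}bb^\top+uu^\top]$ satisfies $\norm Y\lesssim\rho^2/\eps^2=\eps^{-7/20}$.

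\paragraph{Step 3: absorbing $Q_2[Y]$.} With coefficients still evaluated at $\bar y(t)$, let $\zeta$ solve
\[
\dot\zeta=-\eps^{-2}(G+\eps I)\zeta+Q_2[Y],\qquad\zeta(0)=0 .
\]
By Lemma~\ref{lem:structure}(b) and Young's inequality,
\[
\frac12\frac d{dt}\norm\zeta^2\le-\eps^{-2}\norm{G^{1/2}\zeta}^2-\eps^{-1}\norm\zeta^2+O(\eps^{-7/20})\norm{G^{1/2}\zeta}\le-\eps^{-1}\norm\zeta^2+O(\eps^{13/10}).
\]
Hence $\norm\zeta\lesssim\eps^{23/20}$. Define $\hth=\bar y+\zeta$. Lemma~\ref{lem:structure} and $r(\bar y)\lesssim\eps$ give
\[
\nabla F_\eta(\hth)-\nabla F_\eta(\bar y)=\eps^{-2}G\zeta+O(\eps^{-1}\norm\zeta+\eps^{-2}\norm\zeta^2)=\eps^{-2}G\zeta+O(\eps^{3/20}).
\]
Together with~\eqref{eq:ybar}, this shows that $e=\frac{d\hth}{dt}+\nabla F_\eta(\hth)$ equals $e_1+O(\eps^{3/20})$. Thus on $[0,t_*]$,
\[
\int\norm e^2\lesssim\alpha^2=\eta^{1/20},\qquad \norm{\hth(t)-\theta_{\lfloor t/\eta^2\rfloor}}\lesssim\rho=\eta^{33/80}.
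\]
For large $C$, these imply the bounds in the theorem. Also $\hth(0)=\theta_0$, since $\tau(0)=0$.

\paragraph{Step 4: removing the stopping time.} Since $R\le B^2$, the identity~\eqref{eq:energy} on $[0,t_*]$ gives
\[
D(\hth(t_*))\le(B+B^2/4+1)\eta\le B^2\eta .
\]
As $\tau(t_*)=0$, we have $y_{k_*}=\hth(t_*)-\zeta(t_*)$. Hence $D(y_{k_*})\le B^2\eta+O(\eps\norm\zeta+\norm\zeta^2)<B^3\eta$. Lemma~\ref{lem:noise}(i) gives $\norm{u_{k_*}}\le\kappa$. The only remaining reason to stop is $k_*=N$, which proves the theorem. \qed

\subsection{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We have $\nabla p=ps$ and $\nabla^2p=p(ss^\top+A)$, and the third derivative of $p$ is $O(p)$. So, with the error measured in the norm $\Exp_x\sum_v|\cdot|$,
\begin{equation}\label{eq:p}
p_{\theta+b}=p+p\,s^\top b+\tfrac12p\big((s^\top b)^2+b^\top Ab\big)+O(\norm b^3).
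\end{equation}

(a) Since $\sum_vps=0$, we have $\nabla D=\Exp_x\sum_v(p-p_*)s$. This and Pinsker's inequality give the first claim. For the expansion, subtract $p_*$ from~\eqref{eq:p}, multiply by $s(\theta+b)=s+Ab+O(\norm b^2)$, and sum.

(b) Differentiating $R=\Exp_\theta\norm s^2$ gives $\nabla R=\Exp_\theta[2As+\norm s^2s]=4Q_1[I/2]$. Next, $\norm{Q_1[X]}\lesssim\Exp_\theta\norm{Xs}\le\Tr[XGX]^{1/2}$. Finally, $|\langle\zeta,Q_2[X]\rangle|\lesssim\norm X\,\Exp_\theta|s^\top\zeta|\le\norm X\norm{G^{1/2}\zeta}$.

(c) The functions $s$ and $A$ are bounded and Lipschitz, and $p$ is Lipschitz in the norm above. This gives the first claim. For the second, write
\[
W(\theta+b)-W=\Exp_x\sum_v(p_{\theta+b}-p)A(\theta+b)+\Exp_x\sum_v(p-p_*)(A(\theta+b)-A).
\]
By~\eqref{eq:p}, the first term is $O(\Exp_\theta|s^\top b|+\norm b^2)$. The second is $O(r\norm b)$.

(d) Under the true distribution, $s$ has second moment $G+O(r)$ and mean $O(r)$. Also $s(\theta+b)=s+O(\norm b)$. This gives the first claim. The second follows by bounding the covariance by the second moment and using $(a+a')(a+a')^\top\preceq2aa^\top+2a'a'^\top$.

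(e) Let $J$ send $\zeta\in\Real^d$ to the function $\sqrt p\,s^\top\zeta$ of $(x,v)$, in the Hilbert space with squared norm $\Exp_x\sum_v(\cdot)^2$. Then $G=J^*J$. Use primes for values at $\theta+b$. The derivative of $\sqrt p\,s$ is $\sqrt p(\frac12ss^\top+A)$, so $\norm{J-J'}\lesssim\norm b$.

We now compare eigenbases, as for the inequality of \citet{araki}. Let $a,a'$ be unit eigenvectors of $S,S'$ with eigenvalues $\nu,\nu'$. Then
\[
(\nu^2-\nu'^2)\langle a,a'\rangle=\langle Ja,(J-J')a'\rangle+\langle(J-J')a,J'a'\rangle=O\big((\nu+\nu')\norm b\big).
\]
So $|\nu-\nu'||\langle a,a'\rangle|\lesssim\norm b$, and
\[
|\langle a,(f(S)-f(S'))a'\rangle|=|f(\nu)-f(\nu')||\langle a,a'\rangle|\lesssim\mathrm{Lip}(f)\norm b .
\]
Summing over the two eigenbases and using $d\le B$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use the inequality of \citet{freedman} in the following form. If martingale differences are bounded by $a$ and their conditional variances sum to at most $w^2$, then their sum exceeds $2w\sqrt\ell+2a\ell$ in absolute value with probability at most $2e^{-\ell}$. We take $\ell=10B$ and apply it entrywise to the sums below, for all choices of endpoints, with increments set to zero from step $k_*$ on. There are at most $\eta^{-5}$ such scalar sums. So with probability at least $1-\delta$, each of them is $O(w+a)$.

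\emph{Part (i).} In this part the hidden factors do not depend on $c_0$. We may assume $\eps\kappa^2\le1$ and $8\eps\sup\norm h^2\le1$, because $C$ is chosen after $c_0$. For $k<k_*$, Lemma~\ref{lem:structure}(d) then gives
\begin{equation}\label{eq:dom}
\Sigma(\theta_k)\preceq O(1)\,S_k^2 .
\end{equation}
The eigenvectors of $S_k$ move, which can carry noise from strongly damped directions to weakly damped ones. We control this by a dyadic decomposition of the spectrum, in the manner of Littlewood--Paley theory.

Let $\nu$ range over the numbers $2^j\sqrt\mu\le4B$ with $j\ge0$. There are $O(1)$ of them. Let $\phi_\nu$ equal $1$ at $\nu$, vanish outside $(\nu/2,2\nu)$, and be linear on $[\nu/2,\nu]$ and on $[\nu,2\nu]$. These functions sum to $1$ on $[\sqrt\mu,2B]$, which contains the spectrum of $S_k$.

Fix $\nu$, and put $z_k=\phi_\nu(S_k)u_k$ and $\beta=\eta\nu^2/4$. For $k<k_*$ we have $\norm{u_{k+1}}\le2\kappa$. So~\eqref{eq:ou} and Lemma~\ref{lem:structure}(e) give
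\[
z_{k+1}=z_k'+\eps\phi_\nu(S_k)n_k+O\big(\kappa\nu^{-1}\norm{y_{k+1}-y_k}\big),\qquad z_k'=(I-\eta S_k^2)z_k .
\]
The support of $\phi_\nu$ ensures that $\norm{z_k'}\le(1-\beta)\norm{z_k}$.

The function $U(z)=\sqrt{1+\norm z^2}$ is convex and $1$-Lipschitz, with Hessian at most $I$. In particular $U(z_k')\le(1-\beta)U(z_k)+\beta$. By~\eqref{eq:dom}, the conditional mean of $\norm{\eps\phi_\nu(S_k)n_k}^2$ is $O(\beta)$. Hence $U(z_k'+\eps\phi_\nu(S_k)n_k)-U(z_k')$ has conditional mean $O(\beta)$. Its centered version $M_k$ is $O(\eps)$ and has conditional variance $O(\beta)$. Iterating, for $l\le k_*$,
\[
U(z_l)\le1+\sum_{k<l}(1-\beta)^{l-1-k}\Big(O(\beta)+M_k+O\big(\kappa\nu^{-1}\norm{y_{k+1}-y_k}\big)\Big).
\]
The first terms sum to $O(1)$, and so do the second by Freedman's inequality.

For the third, group the steps backward from $l$ into runs of $\lceil1/\beta\rceil$. Each run has duration at most $2\eta^2/\beta=8\eta/\nu^2\le8\eps$. By~\eqref{eq:kinetic} and Cauchy--Schwarz, the length of $y$ on a run is at most $(3B^3\cdot8\eta/\nu^2)^{1/2}\lesssim\eps/\nu$. The weights shrink by a factor of at least $2$ from each run to the next. So the third terms sum to $O(\kappa\eps/\nu^2)$, which is $O(1)$ because $\nu^2\ge\mu=\kappa\eps$.

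Summing over $\nu$ gives $\norm{u_l}\le B^{c_1}$, with $c_1\ge1$ absolute and independent of $c_0$. We take $c_0=c_1$.

\emph{Part (ii).} Shrinking the interval to grid points and replacing $y(t)$ by $y_k$ changes the averages by $O(\eps^3)$. So consider steps $j\le k<l$, where $n=l-j$ is within $2$ of $\tau_0\eps^{-4}$. By~\eqref{eq:ou},
\[
\eta u_k=S_k^{-2}(u_k-u_{k+1})+\eps S_k^{-2}n_k .
\]
Sum the first terms by parts. The function $\nu\mapsto\nu^{-2}$ is $2\mu^{-3/2}$-Lipschitz on $[\sqrt\mu,\infty)$, so Lemma~\ref{lem:structure}(e) bounds their sum by $O(\eps^{-1}+\eps^{-3/2}\rho)$. The second terms are martingale differences of size $O(1)$, with conditional variance $O(\eps)$ by~\eqref{eq:dom}. Their sum is $O(\sqrt{n\eps})$. Dividing by $n\eta$,
\[
\Big\|\frac1n\sum_ku_k\Big\|\lesssim\frac\eps{\tau_0}+\frac{\eps^{1/2}\rho}{\tau_0}+\Big(\frac\eps{\tau_0}\Big)^{1/2}\lesssim\alpha .
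\]

Now let $X_k=u_ku_k^\top-I/2$ and $G_k=G(y_k)$. Lemma~\ref{lem:structure}(d) gives $\Sigma(\theta_k)=G_k+O(\eps)$. So by~\eqref{eq:ou},
\[
X_{k+1}-X_k=-\eta(G_kX_k+X_kG_k)+O(\eta\eps)+M_k',
\]
where the $M'_k$ are martingale differences of size $O(\eps)$. Summing and dividing by $n\eta$,
\[
\Big\|\frac1n\sum_k(G_kX_k+X_kG_k)\Big\|\lesssim\frac{\eps^2}{\tau_0}+\eps+\frac\eps{\sqrt{\tau_0}}\lesssim\eps^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:manifold}}

Here constants depend on the model and on $\omega$, but not on $\eta$. Apply Theorem~\ref{thm:main} with $\delta=\eta$, $B=2\log(1/\eta)$, and a closed ball $\Omega$ whose interior contains the range of $\omega$. By~\eqref{eq:energy}, $D(\hth)=O(\eta)$, and $g=\eta^{-1}\nabla D(\hth)$ is bounded in $L^2$.

Let $\Delta=\hth-\omega$, and work up to the first time $\norm\Delta$ reaches a small constant. Let $\pi$ be a point of $\Gamma$ nearest to $\hth$, and put $n=\hth-\pi$ and $H=\nabla^2L(\pi)\succeq0$. Then $n$ is normal to $\Gamma$, $\norm n\le\norm\Delta$ and $\norm{\pi-\omega}\le2\norm\Delta$. The rank condition makes $H$ uniformly positive on normal vectors. Hence
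\[
\norm n=O(\norm{\nabla D(\hth)}),\qquad\norm n^2=O(D(\hth))=O(\eta).
\]
Since $\nabla D$ vanishes at both $\pi$ and $\omega$, we have $H(\pi-\omega)=O(\norm\Delta^2)$. Therefore
\[
\langle\nabla D(\hth),\Delta\rangle=n^\top Hn+n^\top H(\pi-\omega)+O(\norm n^2\norm\Delta)\ge-O\big(\norm{\nabla D(\hth)}\norm\Delta^2\big).
\]
On $\Gamma$ we have $R=\Tr[\nabla^2L]$, so $\dot\omega=-\frac14\nabla R(\omega)+\xi$ with $\xi$ bounded and normal to $\Gamma$ at $\omega$. As $\Gamma$ is $\mathcal C^2$, $\langle\xi,\Delta\rangle=O(\norm n+\norm\Delta^2)$. Altogether,
\[
\frac d{dt}\norm\Delta^2\le O(1+\norm g)\norm\Delta^2+O(\sqrt\eta)+\norm e^2 .
\]
Gr\"onwall's inequality gives $\norm\Delta^2=O(\eta^{1/21})$. So $\norm\Delta$ never reaches the small constant, SGD does not leave $\Omega$, and the claim follows. \qed

\section{Omitted Proofs in Section~\ref{sec:margin}}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
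Constants in this proof do not depend on $\eta$. Since some pair is forbidden, $0\notin\mathcal M$. Let $\Omega_0$ be a compact neighborhood of the range of $\omega$ that avoids $0$. By homogeneity, Assumption~\ref{as:smooth} holds on $\Omega=\Lambda^{1/q}\Omega_0$ with $B=\Lambda^{O(1)}$. Apply Theorem~\ref{thm:main} with $\delta=\eta$ and horizon $K\Lambda^{4/q-2}\le K$, and put
\[
w(t)=\Lambda^{-1/q}\hth(t\Lambda^{4/q-2}),\qquad\iota=\Lambda^{-1/2}.
\]
We have $F_\eta(\theta_0)=O(\Lambda^{2-2/q})$. So~\eqref{eq:energy} gives
\[
D(\hth)\le\Lambda^{O(1)}\eta,\qquad \int\norm{\dot w}^2=\Lambda^{2/q-2}\int\Big\|\frac{d\hth}{dt}\Big\|^2=O(1).
\]

\emph{The constraints hold approximately.} By Pinsker's inequality, the probabilities that $p_{\hth}$ gives to allowed tokens are bounded below. In each context, the KL divergence is at least minus the logarithm of their sum, and hence at least the total probability of forbidden tokens. So forbidden tokens have probability at most $\Lambda^{O(1)}\eta$. Since $\Lambda\gamma_i(w)=\log\big(p_{\hth}(v_x\mid x)/p_{\hth}(v\mid x)\big)$, for small $\eta$ we get
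\begin{equation}\label{eq:feas}
|\gamma_i(w)|\le\iota\ \text{ for allowed }i,\qquad\gamma_i(w)\ge1-\iota\ \text{ for forbidden }i .
\end{equation}

\emph{The equation holds approximately.} We have
\[
-\nabla D=\sum_{i=(x,v)}\Pr(x)\big(p_\theta(v\mid x)-p_*(v\mid x)\big)\nabla\gamma_i .
\]
The function $R$ is given by the formula for $R_*$ with $p_\theta$ in place of $p_*$. Differentiating it at $\hth$ with $p_\theta$ held fixed gives $\nabla R_*(\hth)+O(\Lambda^{O(1)}\sqrt\eta)$. Differentiating through $p_\theta$ gives a combination of the $\nabla\gamma_i$. Because $\norm{\partial p_\theta(\cdot\mid x)/\partial\gamma_{(x,v)}}_1\le2p_\theta(v\mid x)$, the forbidden indices in this combination have coefficients of size at most $\Lambda^{O(1)}\eta$. Rescaling, and using that $\nabla R_*$ is homogeneous of degree $2q-3$,
\[
\dot w=-\tfrac14\nabla R_*(w)+\sum_i\tilde\lambda_i\nabla\gamma_i(w)+\tilde e,\qquad\int\norm{\tilde e}^2\to0 .
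\]
Here, for forbidden $i=(x,v)$,
\[
0\le\tilde\lambda_i=\Lambda^{2/q-1}\eta^{-1}\Pr(x)\,p_{\hth}(v\mid x)\le\eta^{\gamma_i(w)-1}.
\]
When $\gamma_i(w)>1+\iota$, this is at most $\exp(-\sqrt\Lambda)$. We move such terms into $\tilde e$. Then $\tilde\lambda_i=0$ for every forbidden $i$ with $\gamma_i(w)>1+\iota$.

\emph{The multipliers are bounded.} There is $c>0$ with the following property. Let $w'$ be within $c$ of the range of $\omega$. Let $\lambda'_i\ge0$ for every forbidden $i$, with $\lambda'_i=0$ if $\gamma_i(w')>1+c$. Then
\[
\Big\|\sum_i\lambda_i'\nabla\gamma_i(w')\Big\|\ge c\norm{\lambda'}_1 .
\]
Otherwise, a limit point of normalized counterexamples as $c\to0$ would violate the Mangasarian--Fromovitz condition. Let $\Delta=w-\omega$, let $\lambda$ be the multiplier in~\eqref{eq:margin}, and put $M=1+\norm\lambda_1+\norm{\tilde\lambda}_1$. As long as $\norm\Delta\le c$, we get
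\[
M=O(1+\norm{\dot\omega}+\norm{\dot w}+\norm{\tilde e}),
\]
and the right side has bounded integral.

\emph{Comparison.} Both $\langle\nabla\gamma_i(w),\Delta\rangle$ and $\langle\nabla\gamma_i(\omega),\Delta\rangle$ equal $\gamma_i(w)-\gamma_i(\omega)+O(\norm\Delta^2)$. Moreover,
\[
(\tilde\lambda_i-\lambda_i)\big(\gamma_i(w)-\gamma_i(\omega)\big)\le\iota\big(|\tilde\lambda_i|+|\lambda_i|\big).
\]
For allowed $i$ this follows from~\eqref{eq:feas}. For forbidden $i$, $\tilde\lambda_i>0$ implies $\gamma_i(w)\le1+\iota\le\gamma_i(\omega)+\iota$, while $\lambda_i>0$ implies $\gamma_i(\omega)=1\le\gamma_i(w)+\iota$. Consequently
\[
\frac d{dt}\norm\Delta^2\le O(M)\big(\norm\Delta^2+\iota\big)+\norm{\tilde e}^2 .
\]
Since $\Delta(0)\to0$, Gr\"onwall's inequality gives $\sup\norm\Delta\to0$. In particular $\norm\Delta$ never reaches $c$, and SGD does not leave $\Omega$. The distance bound in Theorem~\ref{thm:main} finishes the proof.
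\end{proof}

\section{Omitted Proofs in Section~\ref{sec:dyck}}

\begin{proof}[Proof of Theorem~\ref{thm:dyck}]
Here $\lesssim$ and $O(\cdot)$ hide absolute powers of $B_0$. Apply Theorem~\ref{thm:main} with $\delta=\eta$, $K=T\log(1/\eta)\le B_0^2$, the ball $\Omega$ of radius $B_0^3$, and $B$ a suitable absolute power of $B_0$. Write $l_j=u_j^\top Vz$. Since $\norm z^2=T$,
\[
R=\sum_{j=1}^2\Exp\big[\sigma'(l_j)\big(T\norm{u_j}^2+\norm{Vz}^2\big)\big]\le\tfrac12T\norm\theta^2 .
\]
So $2F_\eta(\theta_0)+1\le B_0^3$. By~\eqref{eq:energy} and Cauchy--Schwarz, $\norm{\hth-\theta_0}\le B_0^{5/2}$ and $D(\hth)\lesssim\eta$. In particular SGD stays in $\Omega$, and $N=\lfloor K/\eta^2\rfloor$.

\emph{The input distribution.} Let $a=(-\mathbf 1_T,\mathbf 0_T)$, so that $g^*(x)=a^\top z$. On a masked sentence, $y=a^\top z$ equals $1$ if the masked bracket is $\langle$ and $-1$ otherwise. The symmetry among positions, the random sign of the mask and $a^\top\Exp[yz]=1$ together give $\Exp[yz]=a/T$.

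Thus $a$ is an eigenvector of $\Sigma_z=\Exp[zz^\top]$ with eigenvalue $1/T$. The matrix $\Sigma_z$ is block diagonal, with second block $I/T$. Its first block is invariant under permutations and has trace $T-1$, so its other eigenvalue is $1-\frac1{T(T-1)}\ge\frac1T$. Hence $\Sigma_z\succeq I/T$, and $\Sigma_z$ commutes with the projection $\Pi=aa^\top/T$. Put
\[
V^\perp=V(I-\Pi),\qquad\bar v=Va/T,\qquad\text{so that}\qquad Vz=g^*(x)\bar v+V^\perp z .
\]

\emph{The loss does not increase $V^\perp$.} We have
\[
D=\Exp\big[\log(1+\exp(-yl_1))+\log\cosh(yl_2/2)\big],
\]
which is convex in $V$. Replacing $V$ by $V\Pi$ replaces $yl_j$ by its mean $u_j^\top\bar v$. By Jensen's inequality this does not increase $D$. Convexity then gives $\langle\nabla_VD,V^\perp\rangle\ge0$.

\emph{The sharpness contracts $V^\perp$.} Along $\hth$ we have $\Exp|\sigma''(l_1)|\le\Exp\sigma'(l_1)\le D\lesssim\eta$. Pinsker's inequality gives $\Exp|\sigma(l_2)-\frac12|\lesssim\sqrt\eta$, and both $|\sigma'-\frac14|$ and $|\sigma''|$ are at most $|\sigma-\frac12|$. Differentiating the formula for $R$ therefore gives $\nabla_VR=\frac12V\Sigma_z+O(\sqrt\eta)$. It follows that
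\[
\frac12\frac d{dt}\norm{V^\perp}_F^2\le-\frac1{8T}\norm{V^\perp}_F^2+\big(\norm e+O(\sqrt\eta)\big)\norm{V^\perp}_F .
\]
We have $\exp(-K/(8T))=\eta^{1/8}$ and $\int\norm e\lesssim\eta^{1/42}$. So $\norm{V^\perp}_F\lesssim\eta^{1/42}$ at the end of the curve, and hence also at $\theta_N$.

\emph{The probe.} At $\theta_N$, Jensen's inequality gives $\log(1+\exp(-u_1^\top\bar v))\le D(\theta_N)\lesssim\eta^{2/5}$. So $u_1^\top\bar v\ge1$ and $\norm{\bar v}\ge B_0^{-3}$. Every downstream input has features $Vz=g^*(x)\bar v+O(\eta^{1/42})$. Since $1\le|g^*(x^\circ)|\le T$, the probe of least norm predicts
\[
g^*(x^\circ)\frac{\langle Vz^\circ,Vz\rangle}{\norm{Vz^\circ}^2}=g^*(x)+O(\eta^{1/42}).
\]
The error is at most $\eta^{1/50}$ when $C'$ is large enough.
\end{proof}

\end{document}
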